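\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\LC}{\mathcal{L}_n}
\newcommand{\EP}{\mathcal{N}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{col}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem*{definition}{Definition}

\biboptions{authoryear}

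\begin{document}

\begin{frontmatter}

\title{Stochastic Separation Theorems for Unknown Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A one-shot corrector of an Artificial Intelligence system has to recognise a recorded error and remain silent on exponentially many future inputs. Linear correctors of this kind exist for every log-concave data distribution in $\Real^n$, but their general construction uses the distribution itself. We prove that they can be learned. For every unknown whitened log-concave distribution, $\exp(C\log^6n)$ unlabelled examples yield a linear functional that separates a typical error from $\exp(bn)$ unseen points, with margin of order $\sqrt n$. In the presence of Gaussian noise, the same amount of data yields a corrector whose exponentially small false alarm probability is within a factor $1+1/n$ of the minimum over {\em all} classifiers that know the distribution. The data also determine this probability with the same relative accuracy. Polynomially many examples suffice for the optimal exponent up to any fixed tolerance, whereas $\exp(c\log^2n)$ examples are necessary to come within a factor $\exp(\sqrt n)$ of the optimum.
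\end{abstract}

\end{frontmatter}

\section{Introduction}

An error of an Artificial Intelligence (AI) system can be repaired without re-training. One attaches a {\em corrector}, a small classifier that recognises the situation in which the error occurred and overrides the decision there. The corrector is {\em non-destructive} if it almost never fires on other inputs. These inputs arrive after the corrector has been built, and their distribution is known only through a sample.

\citet{GT2017} showed that high dimension makes such correction possible. For the equidistribution in a ball and for product distributions in a cube, Fisher's discriminant separates a random point of $\Real^n$ from $\exp(bn)$ other random points. They suggested extensions to dependent coordinates and to robust nonlinear classifiers. The standard model with dependent coordinates has since become the class of log-concave distributions, which contains the equidistributions in all convex bodies. In this class, samples of size $\exp(b\sqrt n)$ are Fisher separable \citep{Gorban2018}, and the exponent $\sqrt n$ cannot be raised to a higher power of $n$ \citep{Grechuk2021}. Even for a single typical point, Fisher's discriminant falls short of $\exp(bn)$ (Remark~\ref{Rem:Fisher}).

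Better hyperplanes exist. The expected half-space depth of a log-concave distribution is exponentially small, by the estimate of \citet{BGP2024} and the solution of the slicing problem \citep{KL2025}. \citet{Grechuk2026} developed a theory of one-shot separability on this basis. They obtained a universal formula for the separating hyperplane when the coordinates are independent and log-concave. For general log-concave data their hyperplane is selected using the distribution. They also proved that, in the distribution-free setting, learning to separate exponentially many points takes exponentially many examples.

This leaves a basic question: {\em can exponentially reliable correction be learned from much less than exponentially many examples?} A sample of size $N$ does not display events of probability far below $1/N$, and distribution-free guarantees for correctors \citep{Tyukin2024} are limited accordingly. An accurate density estimate does not settle the matter either, because its error is exponentially larger than the probabilities of interest.

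In this work, we answer the question for all log-concave distributions. We prove that {\it a quasi-polynomial unlabelled sample suffices to separate a typical error from $\exp(bn)$ unseen points by one linear functional} (Theorem~\ref{Th:linear}). We then allow arbitrary classifiers and require them to tolerate Gaussian noise. {\it The same amount of data suffices to attain the smallest possible false alarm probability, and to evaluate it, with relative error $1/n$} (Theorem~\ref{Th:optimal}). For attaining the optimum, quasi-polynomial sample size is also necessary (Theorem~\ref{Th:lower}).

The mechanism is extrapolation by convexity. The sample describes the bulk of the distribution, and convexity limits what can happen outside the bulk. For the optimal corrector, the growth that convexity permits is exactly offset by Gaussian concentration. The bulk is learned by an auxiliary density estimate, whose proof is included in the Appendix. Our guarantees concern a typical error, as in inequality (1) of \citet{GT2017}. We do not claim that all points of an exponentially large set are separated at once, and we do not bound the running time of the training.

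\section{Preliminaries}

\subsection{Notation}

We write $(\x,\y)$ and $\|\x\|$ for the Euclidean inner product and norm, and $\|A\|$ for the operator norm. The vector $\g$ is standard Gaussian and independent of the data. The law of $\x+\g$ for fixed $\x$ is $\gamma_{\x}$, with density $\varphi_{\x}$. For a density $p$ and a set $R$ we put $p(R)=\int_Rp$. The entropy of a random vector $\y$ is $h(\y)$, its entropy power is $\EP(\y)=e^{2h(\y)/n}/(2\pi e)$, and $\KL(p\|q)=\int p\log(p/q)$.

For $S\geq1$, let $\LC(S)$ be the class of log-concave distributions in $\Real^n$ with mean zero and covariance $S^2\Id$. Thus the data are centred and whitened, as usual, and lengths are measured in units of the noise. For $\y\sim\mu\in\LC(S)$, the density of $\z=\y+\g$ is denoted by $p=e^{-U}$.

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$ or $\mu$, but may depend on the fixed parameters of a statement. All limits are taken as $n\to\infty$ and are uniform in $\mu$.

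\subsection{One-Shot Correctors}

A {\em training sample} consists of $N$ independent points from $\mu$. The {\em error} $\x$ is another independent point from $\mu$. A learning rule sees both, and does not know $\mu$.

\begin{definition}
Let $0<\beta<1$. A {\em corrector of $\x$ with sensitivity $\beta$} is a Borel set $R\subset\Real^n$ with $\gamma_{\x}(R)\geq\beta$. Its {\em false alarm probability} is $p(R)$. The optimal false alarm probability is
\[
\alpha^*(\x)=\inf\{p(R)\,|\ \gamma_{\x}(R)\geq\beta\}.
\]
\end{definition}

Such a corrector fires on a noisy repetition of the error with probability at least $\beta$, and on an independent noisy input with probability $p(R)$. The noise may be physical, or it may be added on purpose to obtain robustness \citep{Cohen2019}. By the lemma of \citet{NP1933}, the optimal set has the form $\{\varphi_{\x}\geq\tau p\}$. It depends on the unknown density.

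\subsection{Log-Concave Distributions}

If $\y$ is log-concave and $e^{-U}$ is the density of $\z=\y+\g$, then differentiation and Pr\'ekopa's theorem give
\begin{equation}\label{Eq:U}
\nabla U(\z)=\z-\E[\y|\z],\qquad \E\nabla U(\z)=0,\qquad 0\leq\nabla^2U=\Id-\Cov(\y|\z)\leq\Id .
\end{equation}
We use the following known facts, in which the constants are universal.

\begin{itemize}
\item[(F1)] If $\y$ has a log-concave density $e^{-V}$, then $h(\y)\leq\inf V+n$, $\Var\,V(\y)\leq n$, and $\E e^{t(V(\y)-h(\y))}\leq e^{nt^2}$ for $0\leq t\leq1/2$ \citep{FMW2016}.

\item[(F2)] Every density satisfies $\EP(\y)\leq(\det\Cov\,\y)^{1/n}$. Log-concave densities also satisfy $\EP(\y)\geq c(\det\Cov\,\y)^{1/n}$. This is the slicing theorem \citep{KL2025}.

\item[(F3)] A log-concave vector satisfies the Poincar\'e inequality $\Var f(\y)\leq P\,\E\|\nabla f(\y)\|^2$ with $P=C\log n\,\|\Cov\,\y\|$ \citep{Klartag2023}. One may take $P=s^{-2}$ if the density is $e^{-s^2\|\y\|^2/2}$ times a log-concave function \citep{BL1976}.

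\item[(F4)] If $\y\sim\mu\in\LC(1)$ and $\|\uu\|=1$, then $\E e^{|(\uu,\y)|/C}\leq2$. This is the standard tail estimate for log-concave variables.

\item[(F5)] Let $g_1$ be a standard normal variable. If a closed set $G$ satisfies $\gamma_{\x}(G^c)\leq\Prob(g_1>u)$, then $\gamma_{\x}\{\mathrm{dist}(\cdot,G)>t\}\leq\Prob(g_1>u+t)$ for all $t\geq0$ \citep{Borell1975}.
\end{itemize}
By (F3), a point $\x\sim\mu\in\LC(S)$ satisfies $\|\x\|\leq2S\sqrt n$ with probability tending to one.

\subsection{Estimating the Bulk}

The training sample enters our constructions only through the next statement. Any other estimator with the same properties could be used.

\begin{prop}\label{Prop:bulk}
Fix $S\geq1$ and $\varepsilon>0$, and let $n$ be large. Let either
\[
\text{\rm(a)}\quad \eta=n^{-14},\ N=\lceil\exp(C\log^6n)\rceil,\qquad\text{or}\qquad\text{\rm(b)}\quad\eta=\varepsilon^4n,\ N=\lceil n^{C}\rceil .
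\]
There is a rule that maps a training sample of size $N$ from any $\mu\in\LC(S)$ to a distribution $\hat\mu\in\LC(S)$ such that the density $\hat p=e^{-\hat U}$ of $\hat\mu*\gamma_0$ satisfies $\KL(p\|\hat p)\leq\eta$ with probability at least $1-1/n$.
\end{prop}

The estimate also controls the gradient of the log-density.

\begin{lemma}\label{Lem:grad}
Let $\mu,\hat\mu\in\LC(S)$, $\KL(p\|\hat p)\leq\eta\leq n/4$, and $f=\log(p/\hat p)=\hat U-U$. Then, for $\z\sim p$,
\begin{equation}\label{Eq:grad}
\E|f(\z)|\leq\eta+\sqrt{2\eta},\qquad\E\|\nabla f(\z)\|^2\leq3\sqrt{n\eta}.
\end{equation}
\end{lemma}

\begin{proof}
The negative part of $f$ is at most $(\hat p/p-1)_+$, whose mean is at most $\sqrt{\eta/2}$ by Pinsker's inequality. Since $\E f\leq\eta$, the first estimate follows.

By (\ref{Eq:U}), $\|\nabla^2f\|\leq1$. For $0<t\leq1/2$ the map $\z\mapsto\z-t\nabla f(\z)$ is therefore a diffeomorphism, and $\hat p(\z-t\nabla f)\det(\Id-t\nabla^2f)$ is a probability density. The divergence of $p$ from this density is non-negative. Using $\nabla^2\hat U\leq\Id$ and $-\log(1-r)\leq r+r^2$ for $|r|\leq1/2$, we get
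\[
0\leq\E\left[f-t(\nabla\hat U,\nabla f)+\tfrac12t^2\|\nabla f\|^2+t\Delta f+t^2n\right].
\]
Integration by parts gives $\E\Delta f=\E(\nabla U,\nabla f)$. Hence $\frac34t\,\E\|\nabla f\|^2\leq\eta+t^2n$. Take $t=\sqrt{\eta/n}$.
\end{proof}

\section{Main Results}

We first consider linear separation of noise-free data. For $\mu\in\LC(1)$ define
\begin{equation}\label{Eq:v}
W(\x)=\E_{\g}U(\x+\g),\qquad\vv(\x)=\nabla W(\x).
\end{equation}
Here the noise serves only to define the weights. By (\ref{Eq:U}), $\vv(\x)$ is the difference between $\x$ and the average output of the optimal denoiser applied to $\x+\g$. For Gaussian data $\vv(\x)=\x/2$, which gives Fisher's discriminant. In general, $\vv(\x)$ adapts to the tails of the distribution, and its separating power survives an estimation error of constant size.

\begin{theorem}\label{Th:linear}
There are universal constants $a,b,C>0$ with the following property. Let $0<\vartheta<1$, let $n\geq n_0(\vartheta)$, and let $\x\sim\mu\in\LC(1)$.
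\begin{itemize}
\item[\rm(i)] With probability greater than $1-\vartheta$, every vector $\w$ with $\|\w-\vv(\x)\|\leq1$ satisfies
\begin{equation}\label{Eq:linear}
\|\w\|\leq4\sqrt n\qquad\text{and}\qquad\mu\{\y\,|\ (\w,\y)\geq(\w,\x)-an\}\leq e^{-bn}.
\end{equation}
\item[\rm(ii)] There is a rule that turns a training sample of size $\lceil\exp(C\log^6n)\rceil$ into a map $\hat\vv:\Real^n\to\Real^n$ such that $\w=\hat\vv(\x)$ satisfies (\ref{Eq:linear}) with probability greater than $1-\vartheta$.
\end{itemize}
\end{theorem}

\begin{proof}
The constant $b\leq1/4$ will be chosen below. Let $\z\sim p$. We have $\E W(\x)=h(\z)$ and $\Var\,W(\x)\leq\Var\,U(\z)\leq n$ by (F1). Hence, with probability tending to one,
\begin{equation}\label{Eq:typical}
\|\x\|\leq2\sqrt n,\qquad W(\x)\geq h(\z)-\sqrt b\,n .
\end{equation}
Fix such an $\x$. The map $\vv$ is 1-Lipschitz and has mean zero under $\mu$. Thus $\|\vv(\x)\|\leq3\sqrt n$, which gives the bound on $\|\w\|$.

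Let $H$ be the half-space in (\ref{Eq:linear}), and suppose that $\mu(H)>e^{-bn}$. Let $\y'$ have the distribution $\mu$ conditioned on $H$. It is log-concave, and its mean $\overline\y$ belongs to $H$. Denote the density of $\z'=\y'+\g$ by $q=e^{-U'}$. Then $q\leq e^{bn}p$.

The function $W$ is convex and has a 1-Lipschitz gradient. Every such function satisfies
\[
W(\y)\geq W(\x)+(\vv(\x),\y-\x)+\tfrac12\|\vv(\y)-\vv(\x)\|^2
\]
\citep[Theorem 2.1.5]{Nesterov2004}. Averaging over $\y=\y'$ gives
\begin{equation}\label{Eq:cocoercive}
(\vv(\x),\overline\y-\x)\leq\E U(\z')-W(\x)-\tfrac12\E\|\vv(\y')-\vv(\x)\|^2 .
\end{equation}
By Jensen's inequality and (F1), $\exp(t(\E U(\z')-h(\z)))\leq e^{bn+nt^2}$. With $t=\sqrt b$ this becomes
\begin{equation}\label{Eq:energy}
\E U(\z')\leq h(\z)+2\sqrt b\,n .
\end{equation}
We show in two steps that the last term of (\ref{Eq:cocoercive}) is of order $n$.

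{\em Conditioning changes the weights little.} The function $F=\log(q/p)=U-U'$ satisfies $F\leq bn$ and $\nabla^2F\geq-\Id$. At every point, therefore,
\[
bn\geq F(\z'+\nabla F(\z'))\geq F(\z')+\tfrac12\|\nabla F(\z')\|^2 .
\]
Since $\E F(\z')=\KL(q\|p)\geq0$, we get $\E\|\nabla F(\z')\|^2\leq2bn$. Put $\vv'(\y)=\E_{\g}\nabla U'(\y+\g)$. By Jensen's inequality,
\begin{equation}\label{Eq:vv}
\E\|\vv(\y')-\vv'(\y')\|^2\leq2bn .
\end{equation}

{\em The conditioned weights are spread out.} Let $\Sigma=\Cov\,\y'$, and let $Q$ be the covariance matrix of the residual $\y'-\E[\y'|\z']$. By (\ref{Eq:U}), $\nabla U'(\z')$ is this residual plus $\g$. Hence $\E\vv'(\y')=0$ and $\E[\vv'(\y')\y'^{T}]=Q$. Project $\vv'(\y')$ onto linear functions of $\y'-\overline\y$ and apply the inequality of arithmetic and geometric means:
\[
\E\|\vv'(\y')\|^2\geq\mathrm{Tr}(Q\Sigma^{-1}Q)\geq n\frac{(\det Q)^{2/n}}{(\det\Sigma)^{1/n}} .
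\]
The entropy of the residual is at least $h(\y'|\z')=h(\y')+h(\g)-h(\z')$. By (F2), $(\det Q)^{1/n}\geq\EP(\y')/\EP(\z')$ and $(\det\Sigma)^{1/n}\leq C\EP(\y')$. Thus
\[
\E\|\vv'(\y')\|^2\geq cn\,\EP(\y')/\EP(\z')^2 .
\]
The density of $\y'$ is at most $e^{bn}$ times that of $\y\sim\mu$. By (F1), $h(\y')\geq h(\y)-2n$, so $\EP(\y')\geq c$ by (F2). Also $h(\z')\leq\E U(\z')\leq h(\z)+n$ by (\ref{Eq:energy}), so $\EP(\z')\leq2e^2$. It follows that $\E\|\vv'(\y')\|^2\geq c_1^2n$, where $c_1>0$ does not depend on $b$.

As $\vv'(\y')$ has mean zero, the same lower bound holds for $\E\|\vv'(\y')-\vv(\x)\|^2$. For $2b<c_1^2$, inequality (\ref{Eq:vv}) now gives
\begin{equation}\label{Eq:spread}
\E\|\vv(\y')-\vv(\x)\|^2\geq(c_1-\sqrt{2b})^2n .
\end{equation}
Finally, (F4) and Jensen's inequality give $e^{\|\overline\y\|/C}\leq2e^{bn}$. Combining this with (\ref{Eq:typical})--(\ref{Eq:energy}), (\ref{Eq:spread}) and $\|\w-\vv(\x)\|\leq1$, we obtain
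\[
(\w,\overline\y-\x)\leq3\sqrt b\,n-\tfrac12(c_1-\sqrt{2b})^2n+C(1+bn)+2\sqrt n .
\]
Put $a=c_1^2/4$. For a sufficiently small universal $b$ and large $n$, the right-hand side is less than $-an$. This contradicts $\overline\y\in H$ and proves (i).

For (ii), take $\hat U$ from Proposition~\ref{Prop:bulk}(a) and put $\hat\vv(\x)=\E_{\g}\nabla\hat U(\x+\g)$. When the estimation succeeds, Lemma~\ref{Lem:grad} gives $\E_{\x}\|\hat\vv(\x)-\vv(\x)\|^2\leq3n^{-13/2}$. So (i) applies with probability tending to one.
\end{proof}

The union bound turns Theorem~\ref{Th:linear} into a statement about exponentially large sets.

\begin{col}
Let $\x_1,\ldots,\x_M$ be i.i.d. points from $\mu\in\LC(1)$, independent of the training sample, and let $n\geq n_0(\vartheta)$. If $M<\vartheta e^{bn}$, then
\[
\Prob\big((\hat\vv(\x_M),\x_i)<(\hat\vv(\x_M),\x_M)-an\ \text{ for all }i\neq M\big)>1-2\vartheta .
\]
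With the same probability, the hyperplane separates the whole ball of radius $a\sqrt n/4$ around $\x_M$ from the other points.
\end{col}

\begin{rem}\label{Rem:Fisher}
Fisher's weights $\w=\x$ do not have this property. Let $\mu$ have the density $2^{-n/2}\exp(-\sqrt2\sum_i|y_i|)$, as in Example~4 of \citet{Grechuk2021}. With probability tending to one, $\|\x\|^2\leq2n$ and $|x_i|\geq\frac12\log n$ for some $i$. Using this coordinate and the symmetry of the others, we find
\[
\mu\{\y\,|\ (\x,\y)\geq(\x,\x)\}\geq\tfrac14\exp(-4\sqrt2\,n/\log n).
\]
\end{rem}

\begin{rem}\label{Rem:denoiser}
Part (i) applies to any trained denoiser $\boldsymbol d$. Suppose that its risk $\E\|\boldsymbol d(\y+\g)-\y\|^2$ exceeds the minimal risk by $\varepsilon$, and put $\w=\x-\E_{\g}\boldsymbol d(\x+\g)$. Then $\E\|\w-\vv(\x)\|^2\leq\varepsilon$, and (\ref{Eq:linear}) holds with probability greater than $1-\vartheta-\varepsilon$.
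\end{rem}

Let us now drop the restriction to linear functionals and ask for the best corrector of any form. Given $\hat p$ and an error $\x$, define
\begin{equation}\label{Eq:corrector}
\hat R_{\x}=\{\z\,|\ \|\z-\x\|\leq2\sqrt n\ \text{ and }\ \varphi_{\x}(\z)\geq\tau\hat p(\z)\},
\end{equation}
where $\tau$ is chosen so that $\gamma_{\x}(\hat R_{\x})=\beta$. This choice is possible for large $n$: the ball has Gaussian measure at least $1-e^{-n/2}$, and the level sets of the non-constant analytic function $\varphi_{\x}/\hat p$ have measure zero. The set $\hat R_{\x}$ is convex by (\ref{Eq:U}). The estimate $\hat p$ is computed once, before any error occurs, and each correction requires only the calibration of one threshold.

\begin{theorem}\label{Th:optimal}
Fix $S\geq1$ and $0<\beta,\vartheta,\delta<1$. Let $n$ be sufficiently large, and let $\x\sim\mu\in\LC(S)$.
\begin{itemize}
\item[\rm(i)] With a training sample of size $\lceil\exp(C\log^6n)\rceil$, the corrector (\ref{Eq:corrector}) satisfies
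\begin{equation}\label{Eq:optimal}
p(\hat R_{\x})\leq\left(1+\frac1n\right)\alpha^*(\x)\qquad\text{and}\qquad\left|\frac{p(\hat R_{\x})}{\hat p(\hat R_{\x})}-1\right|\leq\frac1n
\end{equation}
with probability greater than $1-\vartheta$.
\item[\rm(ii)] With a training sample of size $\lceil n^{C}\rceil$, it satisfies $p(\hat R_{\x})\leq e^{\delta n}\alpha^*(\x)$ with probability greater than $1-\vartheta$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that the estimation in Proposition~\ref{Prop:bulk} succeeds and that $\|\x\|\leq2S\sqrt n$. Put
\[
f=\log\frac p{\hat p},\qquad\ell=\log\frac{\varphi_{\x}}{\tau\hat p},\qquad R^\circ=\{\ell\geq0\},\qquad\beta^\circ=\gamma_{\x}(R^\circ).
\]
Then $\hat R_{\x}\subset R^\circ$, $\beta\leq\beta^\circ\leq\beta+e^{-n/2}$, and for every Borel set $R$
\begin{equation}\label{Eq:change}
\tau p(R)=\int_Re^{f-\ell}\,d\gamma_{\x}.
\end{equation}
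The map $\nabla\hat U$ is 1-Lipschitz and has mean zero under $\hat p$. Hence $\|\nabla\ell(\x+\g)\|\leq4S\sqrt n+2\|\g\|$, and
\begin{equation}\label{Eq:gradl}
\int\|\nabla\ell\|^4\,d\gamma_{\x}\leq Cn^2 .
\end{equation}

{\em Extrapolation.} For $f_0,f_1>0$, let $G=\{|f|\leq f_0,\ \|\nabla f\|\leq f_1\}$. This is the set on which the estimate is accurate. Put $r(\z)=\mathrm{dist}(\z,G)$. Since $U$ is convex and $\nabla^2\hat U\leq\Id$, we have $\nabla^2f\leq\Id$. Taylor's formula at the nearest point of $G$ gives, everywhere in $\Real^n$,
\begin{equation}\label{Eq:Taylor}
f\leq f_0+f_1r+\tfrac12r^2 .
\end{equation}
If $\gamma_{\x}(G^c)\leq\Prob(g_1>u)$, then (F5) implies that
\begin{equation}\label{Eq:isop}
\int\Psi(r)\,d\gamma_{\x}\leq\E\,\Psi((g_1-u)_+)
\end{equation}
for every non-decreasing $\Psi\geq0$. The term $r^2/2$ in (\ref{Eq:Taylor}) will cancel against the Gaussian density in (\ref{Eq:isop}).

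{\em Proof of (i).} Take $\eta=n^{-14}$, $f_0=n^{-2}$, $f_1=1$ and $\zeta=n^{-4}$. By (\ref{Eq:grad}), $\E_{\x}\gamma_{\x}(G^c)=p(G^c)\leq2n^{-5}$. So $\gamma_{\x}(G^c)\leq\zeta$ with probability at least $1-2/n$. Define $u\geq2$ by $\Prob(g_1>u)=\zeta$. From (\ref{Eq:Taylor}) and (\ref{Eq:isop}),
\begin{equation}\label{Eq:outside}
\int_{G^c}e^f\,d\gamma_{\x}\leq\frac{e^{f_0}}{\sqrt{2\pi}}\int_0^\infty e^{t+t^2/2-(u+t)^2/2}\,dt=\frac{e^{f_0-u^2/2}}{\sqrt{2\pi}\,(u-1)}\leq7\zeta .
\end{equation}
In the last step we used $\zeta\geq\frac{u}{1+u^2}\,e^{-u^2/2}/\sqrt{2\pi}$.

Put $\rho=\tau\hat p(\hat R_{\x})$ and $\rho^\circ=\tau\hat p(R^\circ)=\int_{R^\circ}e^{-\ell}d\gamma_{\x}$, so that $0\leq\rho^\circ-\rho\leq e^{-n/2}$. By (\ref{Eq:change}) and (\ref{Eq:outside}), $\tau p(\hat R_{\x})\leq e^{f_0}\rho+7\zeta$.

Conversely, the difference $\tau\hat p(R)-\gamma_{\x}(R)$ is minimal at $R=R^\circ$. Thus every corrector $R$ with sensitivity $\beta$ satisfies
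\[
e^{f_0}\tau p(R)\geq\tau\hat p(R\cap G)\geq\rho^\circ-\beta^\circ+\gamma_{\x}(R\cap G)\geq\rho-2\zeta .
\]
We have shown that
\begin{equation}\label{Eq:sandwich}
e^{-f_0}(\rho-2\zeta)\leq\tau\alpha^*(\x)\leq\tau p(\hat R_{\x})\leq e^{f_0}\rho+7\zeta .
\end{equation}

It remains to bound $\rho$ from below. The function $\psi=(1-e^{-\ell})_+$ vanishes outside $R^\circ$ and has mean $\beta^\circ-\rho^\circ$ under $\gamma_{\x}$. The Gaussian Poincar\'e inequality, the Cauchy--Schwarz inequality and (\ref{Eq:gradl}) give
\[
(1-\beta^\circ)(\beta^\circ-\rho^\circ)^2\leq\Var_{\gamma_{\x}}\psi\leq\int_{R^\circ}\|\nabla\ell\|^2e^{-2\ell}\,d\gamma_{\x}\leq Cn\sqrt{\rho^\circ}.
\]
Hence $\rho\geq cn^{-2}$. Both ends of (\ref{Eq:sandwich}) are therefore equal to $\rho(1+O(n^{-2}))$, and (\ref{Eq:optimal}) follows.

{\em Proof of (ii).} Take $\eta=\varepsilon^4n$, $f_0=\varepsilon n$ and $f_1=\sqrt{\varepsilon n}$, where $\varepsilon=\min\{\delta^2/64,\ \beta\vartheta/20\}$. By (\ref{Eq:grad}), $p(G^c)\leq5\varepsilon$. So $\gamma_{\x}(G^c)\leq\beta/2$ with probability at least $1-\vartheta/2$. In this case $G$ meets the ball in (\ref{Eq:corrector}), and $r\leq4\sqrt n$ on $\hat R_{\x}$. Apply (\ref{Eq:Taylor}) and (\ref{Eq:isop}) with $u=0$:
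\[
\tau p(\hat R_{\x})\leq e^{f_0+4f_1\sqrt n}\,\E\exp\left(\tfrac12\min\{(g_1)_+,4\sqrt n\}^2\right)\leq(1+4\sqrt n)\,e^{5\sqrt\varepsilon\,n}.
\]
By (\ref{Eq:gradl}), $\Var_{\gamma_{\x}}\ell\leq Cn$. Since $\gamma_{\x}\{\ell<0\}=1-\beta^\circ$ is bounded away from zero, Chebyshev's inequality gives $\gamma_{\x}\{\ell>\varepsilon n\}\leq\beta/4$ for large $n$. Restricting the integral (\ref{Eq:change}) to $G\cap\{\ell\leq\varepsilon n\}$, we obtain $\tau\alpha^*(\x)\geq\frac\beta4e^{-2\varepsilon n}$. The ratio of the two bounds is at most $e^{8\sqrt\varepsilon\,n}\leq e^{\delta n}$.
\end{proof}

The second inequality in (\ref{Eq:optimal}) certifies the corrector. The number $\hat p(\hat R_{\x})$ is computed from the training sample and $\x$ alone. It predicts, with vanishing relative error, the probability of an event that is far too rare to occur in that sample.

Theorem~\ref{Th:optimal} also identifies the largest admissible number of inputs. Let $I=h(\y+\g)-h(\g)$ be the mutual information between a data point and its noisy version. By (F2) and the entropy power inequality,
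\[
\tfrac n2\log(1+cS^2)\leq I\leq\tfrac n2\log(1+S^2)
\]
with a universal $c>0$. For a known distribution, the threshold $e^I$ comes from the classical decoding argument \citep{Shannon1957}. The next statement shows that polynomially many examples can replace this knowledge.

\begin{col}\label{Col:threshold}
Under the assumptions of Theorem~\ref{Th:optimal}, let $\z_1,\ldots,\z_M\sim p$ be i.i.d. inputs, independent of the error and of the corrector. If $M\leq e^{I-\delta n}$, then the corrector (\ref{Eq:corrector}) learned from $\lceil n^C\rceil$ examples fires on none of them with probability greater than $1-\vartheta$. If $M\geq e^{I+\delta n}$, then every corrector with sensitivity $\beta$, even one that uses $\mu$, fires on at least one of them with probability greater than $1-\vartheta$.
\end{col}

\begin{proof}
Let $\z=\x+\g$. The variable $\iota=\log(\varphi_{\x}(\z)/p(\z))=U(\z)-\|\g\|^2/2-\frac n2\log2\pi$ has mean $I$ and, by (F1), variance at most $3n$. So, with probability tending to one over $\x$, the set $\{|\iota-I|\leq n^{0.52}\}$ has $\gamma_{\x}$-measure $1-o(1)$. This set is a corrector, and it meets every corrector in a set of $\gamma_{\x}$-measure at least $\beta/2$. Therefore
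\begin{equation}\label{Eq:alpha}
\tfrac\beta2\exp(-I-n^{0.52})\leq\alpha^*(\x)\leq\exp(-I+n^{0.52}).
\end{equation}
The first claim follows from Theorem~\ref{Th:optimal}(ii), applied with $\delta/2$ and $\vartheta/2$, and the union bound. The second follows from $(1-\alpha^*)^M\leq e^{-M\alpha^*}$.
\end{proof}

It is natural to ask whether a polynomial sample could also give the precise optimum. It cannot, even if the factor $1+1/n$ is relaxed to $e^{\sqrt n}$.

\begin{theorem}\label{Th:lower}
Fix $S\geq1$ and $0<\beta<1$. There is $c>0$ such that the following holds for large $n$. For every rule that maps a training sample of size $N\leq\exp(c\log^2n)$ and an error $\x$ to a corrector $R$ with sensitivity $\beta$, there is $\mu\in\LC(S)$ for which
\[
\Prob\left(p(R)\geq e^{\sqrt n}\alpha^*(\x)\right)\geq\beta/2 .
\]
\end{theorem}

\begin{proof}
We hide a random perturbation in the distribution. We then change the law of the noise in a way that the rule cannot notice, but that moves the noisy error towards more probable inputs.

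{\em The distributions.} Split the coordinates into $\lfloor n/d\rfloor$ independent blocks of size $d=\lfloor n^{1/10}\rfloor$. The remaining coordinates are independent centred normal variables with variance $S^2$. Let $m=\lfloor c_2\log n\rfloor$, with $c_2>0$ chosen below, and let $D=\binom dm$. For signs $\omega=(\omega_T)$ indexed by the $m$-element subsets of $\{1,\ldots,d\}$, put
\[
F_\omega(t)=D^{-1/2}\sum_T\omega_T\prod_{i\in T}t_i .
\]
Let $\Omega=-\Omega$ be the set of those $\omega$ for which $|F_\omega|\leq2\sqrt d$ on $[-1,1]^d$. As in the Kahane--Salem--Zygmund inequality, Hoeffding's bound at the $2^d$ vertices shows that $|\Omega|\geq2^{D-1}$. By multilinearity, the first and second partial derivatives of $F_\omega$ obey the same bound on the cube.

Give a block the density $1+K_\omega$ with respect to the centred normal law with covariance $S^2\Id$, where
\[
K_\omega(\y)=\kappa F_\omega(\sin(y_1/S),\ldots,\sin(y_d/S)),\qquad\kappa=\tfrac14d^{-3/2}.
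\]
Then $|K_\omega|\leq1/(2d)$ and $\|\nabla^2K_\omega\|\leq1/(2S^2)$, so the block is log-concave. Each term of $K_\omega$ is odd in each of $m\geq3$ variables, so the perturbation preserves the mass, mean and covariance. Choose $\omega\in\Omega$ uniformly and independently for each block. This defines a random $\mu\in\LC(S)$. It suffices to prove the claim on average over $\mu$.

After adding the noise, a block has density $1+H_\omega$ with respect to the centred normal law with covariance $(S^2+1)\Id$, where
\[
H_\omega(\z)=\kappa F_\omega(\psi(z_1),\ldots,\psi(z_d)),\qquad\psi(t)=\E[\sin(\xi/S)\,|\,\xi+g_1=t],
\]
and $\xi$ is centred normal with variance $S^2$. The function $\psi$ is odd and non-constant. Put
\[
\lambda=\E\,\psi(\xi+g_1)^2\in(0,1),\qquad\lambda'=\E\big(\E[\psi(\xi+g_1)|\xi]\big)^2<\lambda .
\]
Choose $c_2$ so that $\lambda^m\geq n^{-0.04}$. Since $D\geq(d/m)^m$, we can choose $c$ so that $N\leq\sqrt D$.

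{\em One block.} Within a block, let $Y$ denote the training data, and let $H=H_\omega(\x+\g)$. Write $\E_{\g}$ for conditional expectation given $(\omega,Y,\x)$, and $\E_\omega$ for conditional expectation given $(Y,\x,\g)$. These are commuting orthogonal projections in $L^2$. Define
\[
u=(1-\E_\omega)(1-\E_{\g})\log(1+H),\qquad|u|\leq4/d .
\]
We claim that, for large $n$,
\begin{equation}\label{Eq:u}
\E u^2\geq\kappa^2\lambda^m/4 .
\end{equation}
Let $\|\cdot\|_0$ be the $L^2$ norm for the reference law in which $\x$ is normal and independent of $(\omega,Y)$. The true law has density $1+K_\omega(\x)=1+o(1)$ with respect to it. Orthogonality of the monomials gives $\|H\|_0^2=\kappa^2\lambda^m$ and $\|\E_{\g}H\|_0^2=\kappa^2\lambda'^m$. Also $|\log(1+H)-H|\leq|H|/d$. It therefore suffices to show that $\|\E_\omega H\|_0=o(\|H\|_0)$.

Let $t_T=\E[\omega_T|Y]$. By Bayes' formula, observing $\x$ multiplies the conditional probabilities of $\omega$ given $Y$ by $1+O(1/d)$. Hence
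\[
\|\E_\omega H\|_0\leq\Big(D^{-1}\sum_T\E t_T^2\Big)^{1/2}\|H\|_0+O(1/d)\|H\|_0 .
\]
A sign with mean $t$ has entropy at most $\log2-t^2/2$. The entropy of $\omega$ is at least $(D-1)\log2$. Its mutual information with $Y$ is at most $N\log2$, because $1+K_\omega\leq2$. Subadditivity of entropy now gives $\sum_T\E t_T^2\leq2(N+1)=o(D)$, which proves (\ref{Eq:u}).

{\em Changing the noise.} Index the blocks by $j$, and from now on let $\omega,Y,\x,\g$ refer to all coordinates. Define a new probability $\widetilde\Prob$ by the density $Z=\prod_j(1+u_j/2)$ with respect to $\Prob$. The blocks remain independent. Since $\E_{\g}u_j=\E_\omega u_j=0$, the laws of $(\omega,Y,\x)$ and of $(Y,\x,\g)$ do not change. The set $R$ depends only on $(Y,\x)$, so $\z=\x+\g$ satisfies
\begin{equation}\label{Eq:still}
\widetilde\Prob(\z\in R)=\Prob(\z\in R)\geq\beta .
\end{equation}
Under $\widetilde\Prob$, the conditional density of $\z$ given $(\omega,Y,\x)$ is $q=Z\varphi_{\x}$. With $p_0$ the unperturbed normal density of $\z$, put
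\[
\iota=\log\frac{\varphi_{\x}(\z)}{p(\z)}=\log\frac{\varphi_{\x}(\z)}{p_0(\z)}-\sum_j\log(1+H_j),\qquad\tilde\iota=\log\frac{q(\z)}{p(\z)}=\iota+\log Z,\qquad\bar I=\E\iota .
\]
Because $\Omega=-\Omega$, the pair $(\x,\g)$ has the same normal law under both probabilities. The first term of $\iota$ thus has the same mean under both, and variance $O(n)$. The other terms are bounded and independent across blocks. So $\iota$ has variance $O(n)$ under $\Prob$, and $\tilde\iota$ has variance $O(n)$ under $\widetilde\Prob$.

Since $u_j$ is an orthogonal projection of $\log(1+H_j)$, we have $\E[u_j\log(1+H_j)]=\E u_j^2$. Using $(1+t)\log(1+t)\leq t+t^2$ and (\ref{Eq:u}), we get
\[
\widetilde\E\,\tilde\iota\leq\bar I-\tfrac12\sum_j\E u_j^2+\tfrac14\sum_j\E u_j^2\leq\bar I-\lfloor n/d\rfloor\kappa^2\lambda^m/16\leq\bar I-n^{0.55}.
\]
Let $R'=R\cap\{\tilde\iota\leq\bar I-n^{0.55}+n^{0.52}\}$. By (\ref{Eq:still}) and Chebyshev's inequality, $\E\,q(R')\geq\beta-o(1)$. Hence $q(R')\geq\beta/4$ with probability at least $3\beta/4-o(1)$, and then
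\[
p(R)\geq\tfrac\beta4\exp(-\bar I+n^{0.55}-n^{0.52}).
\]
On the other hand, the argument for (\ref{Eq:alpha}) gives $\alpha^*(\x)\leq\exp(-\bar I+n^{0.52})$ with probability tending to one. Comparing the two estimates completes the proof.
\end{proof}

\section{Conclusion}

Stochastic separation theorems show that a random point in high dimension can be cut off from exponentially many others. Theorems~\ref{Th:linear} and~\ref{Th:optimal} show that, for log-concave data, one can learn how to do this after seeing only a vanishing fraction of that number of points. No labels are needed, and neither independence of the coordinates nor strong log-concavity is assumed. The guarantees also cover errors that come from a particular region of the data space. If this region has probability $q$, conditioning on it replaces the failure probability $\vartheta$ by at most $\vartheta/q$.

The two constructions serve different purposes. The linear corrector is a single neuron. Its weights are the part of the stimulus that a denoiser removes, so a sufficiently accurate denoiser supplies a highly selective neuron for almost every new stimulus (Remark~\ref{Rem:denoiser}). The convex corrector (\ref{Eq:corrector}) is asymptotically as good as any classifier, and it comes with an accurate value of its own false alarm probability. Theorems~\ref{Th:optimal} and~\ref{Th:lower} determine the cost of this optimality in data, up to the power of the logarithm in the exponent.

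Several questions remain open:
\begin{itemize}
\item Do polynomially many examples suffice for the linear separation in Theorem~\ref{Th:linear}? Theorem~\ref{Th:lower} does not exclude this.
\item Where between $\exp(c\log^2n)$ and $\exp(C\log^6n)$ is the sample size needed for the optimal corrector?
\item Can the optimum be learned when the error itself is recorded with noise?
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{Prop:bulk}}

The proof combines the heat flow transport of \citet{KM2012} with Hermite approximation and selection from a finite net. Polynomial approximation is used for related learning problems by \citet{GKL2024} and \citet{BK2025}. Cumulant bounds of the type in Step~1 are central to the work of \citet{BKL2026}. We need only the elementary implication from the Poincar\'e inequality.

Let $\y$ have a distribution in $\LC(1)$, so that $S\y$ represents the data. Put
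\[
\z_s=s\y+\g,\qquad\ba_s(\z)=\E[\y|\z_s=\z],\qquad A_s(\z)=\Cov(\y|\z_s=\z),\qquad s_1=\sqrt2S .
\]
The conditional laws of $\y$ are those of the stochastic localization of \citet{Eldan2013}, in its simplified form, at time $s^2$. We use two known estimates, with universal constants and for large $n$:
\begin{align}
\Prob(\|A_s(\z_s)\|\geq2)&\leq\exp(-1/(Cs^2))&&\text{for }s^2\leq1/(C\log^2n),\label{Eq:KL}\\
\E\|\ba_s(\z_s)\|^2&\leq8s^2n&&\text{for }s\leq c.\label{Eq:Guan}
\end{align}
The first is Lemma~5.2 of \citet{KL2022} combined with (F3); see (3.2) in \citet{Guan2024}. The second follows from Lemma~2.1 and (1.4) of \citet{Guan2024}.

We first construct a polynomial map $\Pi:\Real^n\to\Real^n$ of degree at most $k$ with
\begin{equation}\label{Eq:poly}
\E\|\Pi(\g)\|^2\leq(s_1^2+1)n,\qquad\mathcal W_2(\z_{s_1},\Pi(\g))\leq\sqrt\eta/4 .
\end{equation}
Here $\mathcal W_2$ is the quadratic Wasserstein distance, $k\leq C\log^5n$ in case (a), and $k\leq C$ in case (b).

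Compactly supported distributions are $\mathcal W_2$-dense in $\LC(1)$. It is thus enough to obtain (\ref{Eq:poly}) with $\sqrt\eta/8$ when $\y$ is bounded. Then $\ba_s$ is smooth and has bounded spatial derivatives of each order, uniformly for $0\leq s\leq s_1$. Define the flow $T_s$ by $\partial_sT_s=\ba_s\circ T_s$, with $T_0$ the identity map. For a test function $\psi$ we have $\frac d{ds}\E\psi(\z_s)=\E(\nabla\psi(\z_s),\ba_s(\z_s))$. By uniqueness for the continuity equation, $T_s(\g)$ has the law of $\z_s$. We take for $\Pi$ the Hermite projection of $T_{s_1}$ onto degrees at most $k$. The first inequality in (\ref{Eq:poly}) is then automatic.

{\em Step 1: derivatives of the velocity.} Let a bounded random vector $\boldsymbol\xi$ satisfy the Poincar\'e inequality with constant $P$, and let $\Lambda(\bth)=\log\E e^{(\bth,\boldsymbol\xi)}$. For a symmetric tensor $B$ of order $j$, with Euclidean norm $|B|$, consider the Appell polynomial
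\[
\mathcal A_B(\boldsymbol\xi)=\left(B,\nabla_{\bth}^j\,e^{(\bth,\boldsymbol\xi)-\Lambda(\bth)}\big|_{\bth=0}\right).
\]
For $j\geq1$ it has mean zero, and $\partial_i\mathcal A_B=j\mathcal A_{B(\boldsymbol e_i,\cdot)}$. Induction gives $\E\mathcal A_B^2\leq P^j(j!)^2|B|^2$. For a unit vector $\uu$, it follows that
\[
\nabla^{j+1}\Lambda(0)(\uu,B)=\Cov((\uu,\boldsymbol\xi),\mathcal A_B)\leq j!\,P^{(j+1)/2}|B| .
\]
By (F3), the law of $\y$ given $\z_s=\z$ satisfies the Poincar\'e inequality with $P_s(\z)=\min\{s^{-2},\,C\log n\,\|A_s(\z)\|\}$. The tensor $\nabla^j\ba_s(\z)$ is $s^j$ times the cumulant of order $j+1$ of this law. Regard it as an operator from the Euclidean space $(\Real^n)^{\otimes j}$ to $\Real^n$. Then
\begin{equation}\label{Eq:cumulant}
\|\nabla^j\ba_s\|/j!\leq s^jP_s^{(j+1)/2}\leq sP_s,\qquad j\geq1 .
\end{equation}

{\em Step 2: derivatives of the flow.} Fix $\g$, evaluate $P_s$ at $T_s(\g)$, and put $L=\exp\int_0^{s_1}sP_s\,ds$. Let $b_i(s)=\|\nabla^iT_s(\g)\|/i!$. Operator norms are multiplicative under tensor products, so the chain rule and (\ref{Eq:cumulant}) give, for almost all $s$,
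\[
b_i'\leq sP_s\sum_{j\geq1}\ \sum_{i_1+\dots+i_j=i}b_{i_1}\cdots b_{i_j},
\]
where all indices are positive. Fix $m\geq1$ and put $\mathcal B(s)=\sum_{i=1}^mb_i(s)(4L)^{-i}$. Then $\mathcal B(0)=1/(4L)$, and $\mathcal B'\leq sP_s\mathcal B/(1-\mathcal B)$ as long as $\mathcal B<1$. Integration gives $\mathcal B\leq e^{\mathcal B}/4$, so $\mathcal B$ never reaches $1/2$. Therefore
\begin{equation}\label{Eq:flow}
\|\nabla^mT_{s_1}(\g)\|\leq m!\,(4L)^m .
\end{equation}

Let $K=C\log^2n$ with a large $C$. We have $P_s\leq K$ unless $s$ is in the range of (\ref{Eq:KL}) and $\|A_s\|\geq2$. On that event we use $P_s\leq s^{-2}$ and (\ref{Eq:KL}). This gives $\E e^{P_s/K}\leq4$ for all $s>0$. Put $s_0^2=1/(mK)$. Apply Jensen's inequality with the probability measure $2s\,ds/s_0^2$ on $[0,s_0]$, and use $sP_s\leq1/s$ on $[s_0,s_1]$:
\begin{equation}\label{Eq:L}
\E L^{2m}\leq4(s_1/s_0)^{2m}=4(s_1^2mK)^m .
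\end{equation}

{\em Step 3: approximation.} In case (a), take $m=\lceil16\log n\rceil$ and $k=\lceil32e\,s_1^2Km^3\rceil$. The squared Euclidean norm of the tensor $\nabla^mT_{s_1}$ is at most $n$ times its squared operator norm. Its expectation weights the Hermite component of degree $j$ by $j(j-1)\cdots(j-m+1)$, which is at least $(k/2)^m$ for $j>k$. By (\ref{Eq:flow}) and (\ref{Eq:L}),
\[
\E\|T_{s_1}(\g)-\Pi(\g)\|^2\leq4n\left(32s_1^2Km^3/k\right)^m\leq4n^{-15}\leq\eta/64 .
\]

In case (b), take $s_0=k^{-1/4}$ and write $T_{s_1}=\Phi\circ T_{s_0}$. Since $\|\nabla\ba_s\|\leq1/s$, the map $\Phi$ is $(s_1/s_0)$-Lipschitz. It is therefore within $(s_1/s_0)\sqrt{n/k}$, in $L^2(\gamma_0)$, of a polynomial map of degree at most $k$. By (\ref{Eq:Guan}), $T_{s_0}$ is within $\sqrt{2n}\,s_0^2$ of the identity, so $T_{s_1}$ is within $\sqrt{2n}\,s_1s_0$ of $\Phi$. The distance from $T_{s_1}$ to $\Pi$ is thus at most $3s_1\sqrt n\,k^{-1/4}$. This is at most $\sqrt\eta/8$ for a large constant $k$. We have proved (\ref{Eq:poly}) in both cases.

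{\em Step 4: selection.} The maps $\Pi$ lie in a ball of radius $C\sqrt n$ in a Euclidean space of dimension at most $(n+1)^{k+1}$. Partition this ball into $J$ cells of diameter at most $\sqrt\eta/2$, with $\log J\leq C(n+1)^{k+1}\log n$. For each cell that contains the map of some distribution in $\LC(S)$, choose one such distribution $\mu_j$. Let $p_j$ be the density of $\mu_j*\gamma_0$.

For every $\mu$ there is a $j$ such that the corresponding laws of $\z_{s_1}$ are within $\sqrt\eta$ in $\mathcal W_2$. Now $p$ is the density of $(\z_{s_1}+\g')/\sqrt2$, where $\g'$ is another standard Gaussian vector. Convexity of the divergence and the identity $\KL(\varphi_{\uu}\|\varphi_{\uu'})=\|\uu-\uu'\|^2/2$ give $\KL(p\|p_j)\leq\eta/2$.

Add independent Gaussian noise to the training points to obtain a sample from $p$. The losses $l_j=-\log p_j-\frac n2\log2\pi$ satisfy $0\leq l_j(\z)\leq(\|\z\|^2+S^2n)/2$, the upper bound by Jensen's inequality. Hence $\E l_j^2\leq Cn^2$ by (F4). Let $\hat\mu$ be a distribution $\mu_j$ that minimises the empirical mean of $\min\{l_j,n^{17}\}$.

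Truncation changes each expectation by at most $Cn^{-15}\leq\eta/6$. If $N\geq n^{63}\log(2nJ)$, then Hoeffding's inequality shows that, with probability at least $1-1/n$, all the empirical means are within $\eta/6$ of their expectations. Since $\E l_j$ differs from $\KL(p\|p_j)$ by a constant independent of $j$, on this event $\KL(p\|\hat p)\leq\eta/2+3\eta/6=\eta$. The required sample size is at most $\exp(C\log^6n)$ in case (a) and at most $n^C$ in case (b). \qed

\end{document}
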